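\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\viol}{\mathrm{viol}}

\begin{document}

\title{Order-Optimal Worst-Case Backlog and Convergence Time for
Max-Weight Learning with Two-Stage Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted queueing system whose controller selects one of $K$ options,
observes an outcome drawn independently from an unknown option-dependent
distribution, and then takes a second action. A convex function of time average
penalties is to be minimized subject to queue stability and linear constraints.
Increments are bounded and normalized, the second stage can be optimized exactly,
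and the constraints can be met with slack $\eta$. For $K\ge2$, $\eta\le1/2$ and
small $\epsilon$, we find the worst-case time needed to bring the expected cost
gap and constraint violation below $\epsilon$ when the running average of the
expected backlog may never exceed $B$. Up to absolute constants in the times and
in the two thresholds, the task is impossible for $B$ below $(K+1/\epsilon)/\eta$,
takes $K/(\eta\epsilon)^2$ slots for $B$ between this value and $K/(\eta\epsilon)$,
and takes only $K\epsilon^{-2}\log(1/\max\{\eta,\epsilon\})$ slots for larger $B$.
Two max-weight algorithms attain these bounds. They know neither $\eta$ nor the
horizon, and they do not reserve a fixed fraction of slots for exploration.
\end{abstract}

\section{Introduction}

This paper concerns queueing systems that are controlled in two steps on each
slot $t\in\{0,1,2,\ldots\}$. The controller picks an option
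$k(t)\in\{1,\ldots,K\}$ and sees a random outcome $\bv\omega(t)$, whose
distribution $F_{k(t)}$ it does not know. It then picks an action $I(t)$ from an
arbitrary set $\mathcal I$. The option, outcome and action together determine the
arrivals, the service and a vector of penalties. The aim is to minimize a convex
function $f$ of the time average penalties while keeping the queues stable and
meeting linear time average constraints. For example, a base station may decide
which channels to probe and then whom to serve. Or a node may decide which packet
to broadcast and then, after seeing who received it, choose a forwarder.

The problem was posed by Neely \cite{neely09} (see also \cite{neely12}). His
algorithm explores at random with probability $\theta$, estimates a max-weight
functional from $W$ samples per option, and weights the cost by a parameter $V$.
Suppose the constraints can be met with a fixed positive slack. Theorems 1 and 3
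of \cite{neely09} then give a limiting cost within
$O(K/\sqrt W+WK^2/(\theta V))$ of the best cost among policies that are forced to
explore, and an average backlog of $O(V+WK^2/\theta)$. When tuned to come within
$\epsilon$ of the true optimum, these bounds give a backlog of order
$K^4/\epsilon^4$.

We determine the best possible worst-case guarantees. Let $\eta$ be the slack, in
the normalization of Section \ref{sec:problem}. Require the running average of the
expected backlog to stay below $B$ at all times. Let $T^*(\epsilon,B)$ be the least
time after which some such policy has expected cost gap and expected constraint
violation at most $\epsilon$ on every system with $K$ options and slack $\eta$.
Our main result, Theorem \ref{thm:main}, gives absolute constants $c,C>0$ such
that, for $K\ge2$, $\eta\le1/2$ and $\epsilon$ below an absolute constant,
\begin{equation}\label{eq:phase}
T^*(\epsilon,B)=
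\begin{cases}
\infty & \text{if } B<c\,\dfrac{K+1/\epsilon}{\eta},\\[3mm]
\Theta\!\left(\dfrac{K}{\eta^2\epsilon^2}\right)
 & \text{if } \eta>0 \text{ and } C\,\dfrac{K+1/\epsilon}{\eta}\le B\le c\,\dfrac{K}{\eta\epsilon},\\[3mm]
\Theta\!\left(\dfrac{K}{\epsilon^2}\log\dfrac1{\max\{\eta,\epsilon\}}\right)
 & \text{if } B\ge C\,\dfrac{K}{\eta\epsilon}.
\end{cases}
\end{equation}
Here $1/0=\infty$, and $B=\infty$ is allowed. There are two consequences.
\begin{itemize}
\item The least backlog compatible with accuracy $\epsilon$ has order
$(K+1/\epsilon)/\eta$. The number of options enters additively.
\item There is a second threshold, at backlog $K/(\eta\epsilon)$. Raising the
budget by a constant factor across it changes the dependence of the convergence
time on $1/\eta$ from quadratic to at most logarithmic. The two thresholds are
separated once $K$ and $1/\epsilon$ both exceed an absolute constant.
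\end{itemize}
The constants do not depend on the outcome space, on $\mathcal I$, or on the
numbers of queues and penalties, provided increments are normalized in Euclidean
norm. We also find the tradeoff at a fixed horizon (Theorem \ref{thm:horizon}).
The upper bounds extend to systems in which one option reveals the outcomes of
others.

Both algorithms keep the max-weight rule at the second stage and choose the option
with a bandit algorithm. The difficulty is that the error of a bandit algorithm
grows with the queue weights, and these grow with the error. The first algorithm
makes $V$ depend on the backlog and on a running maximum, so that the Lyapunov
drift cancels the error without any use of slack. The second keeps $V$ fixed and
runs a separate learner in each dyadic range of the backlog. Different ranges can
then be compared with different stationary policies.

The drift-plus-penalty method is developed in \cite{gnt}. Without a first stage,
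it converges in time $O(1/\epsilon^2)$ when a Lagrange multiplier exists
\cite{neely14}, and learning the multiplier gives polylogarithmic backlog under
further assumptions on the dual function \cite{hlh}. Without a second stage,
Agrawal and Devanur \cite{ad} obtain cost gap and violation
$O(\sqrt{(K/T)\log(KT)})$ at horizon $T$, in fixed dimension and without slack.
This nearly gives the upper bound in the last case of (\ref{eq:phase}) for their
model when $\eta=0$, but it does not give bounded queues. Chadaga and Modiano
\cite{cm} obtain regret $O(\sqrt T\log T)$ for routing with unknown costs. For
online convex optimization with stochastic constraints, regret $O(\sqrt T)$ is
attained with cumulative violation $O(\sqrt T/\eta)$ in \cite{ynw}, and with
violation $O(\sqrt T\log T)$ and no slack by Yu, Lee and Lee \cite{yll}.
Contextual bandits without slack are treated in \cite{ss}. The two terms of the
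first threshold in (\ref{eq:phase}) have known counterparts for a single queue:
the transient backlog of order $K/\eta$ found by Freund, Lykouris and Weng
\cite{flw}, and the backlog of order $1/\epsilon$ under known statistics (see,
e.g., \cite{qv}). To our knowledge, the dependence of the optimal convergence time
on the backlog budget has not been determined before, even without a second stage.

Several of our tools are borrowed. Adversarial bandit algorithms are applied to
Lagrangians in \cite{isss} and to queue-weighted losses in \cite{hgh}. Absorbing
the error of a scale-adaptive learner in an exponential Lyapunov function is an
idea of Sinha and Vaze \cite{sv}, which is also the basis of \cite{yll}.
Exponentiated quadratic potentials come from parameter-free online learning
\cite{mo}, and our way of retaining a running maximum is an instance of the
insurance strategies of \cite{dawid}. The bandit algorithm is the Tsallis entropy
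method \cite{ab,zs}, with side observations as in \cite{ms} and an exponent tuned
in the manner of \cite{eldowa}.

\section{The Two-Stage Learning Problem}\label{sec:problem}

We use the model of \cite{neely09}. There are $L$ initially empty queues with
\[
Q_l(t+1)=\max[Q_l(t)-\mu_l(t),0]+A_l(t).
\]
Let $\mathcal F_t$ be the history before slot $t$. Given $\mathcal F_t$ and
$k(t)=k$, the outcome $\bv\omega(t)$ has distribution $F_k$. The arrivals
$A_l(t)\in[0,A_l^{max}]$, the service $\mu_l(t)\ge0$ and the penalty vector
$\bv x(t)\in\mathbb R^M$ are known bounded functions of $(k(t),\bv\omega(t),I(t))$.
The time average penalty must satisfy $N$ linear constraints $h_n(\bv x)\le b_n$.
Collect the $L+N\ge1$ quantities whose averages should be non-positive in the vector
\[
\bv y(t)=\big((A_l(t)-\mu_l(t))_{l\le L},\ (h_n(\bv x(t))-b_n)_{n\le N}\big).
\]
Write $\hat{\bv x}(k,\bv\omega,I)$ and $\hat{\bv y}(k,\bv\omega,I)$ for the
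measurable functions that give $\bv x(t)$ and $\bv y(t)$. We assume that the minima
over $I\in\mathcal I$ appearing below are attained by measurable choices.

All norms are Euclidean. After a translation and a change of units, we may assume
throughout that:
\begin{itemize}
\item $\norm{\bv y(t)}\le1$;
\item $\bv x(t)$ lies in a known compact convex set $\mathcal X$ that contains
$\bv0$ and has diameter at most $1$;
\item $f$ is convex and $1$-Lipschitz on $\mathcal X$.
\end{itemize}
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. We have not tried to optimize them.

Let $\mathcal R$ be the closure of the set of pairs
$(\E\hat{\bv x}(k,\bv\omega,I),\E\hat{\bv y}(k,\bv\omega,I))$, taken over all random
triples in which $\bv\omega$ has distribution $F_k$ given $k$. This set is compact
and convex. It contains the expected time averages of every policy.

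\emph{Assumption 1 (Feasibility):} Some $(\bv x,\bv y)\in\mathcal R$ has
$\bv y\le\bv0$.

Let $(\bv x^*,\bv y^*)$ minimize $f(\bv x)$ among these points, and put
$f^*=f(\bv x^*)$. No policy that meets the constraints has a smaller limiting
cost, even if it knows the distributions and never explores.

\emph{Assumption 2 (Slack $\eta$):} Some $(\bv x',\bv y')\in\mathcal R$ has all
entries of $\bv y'$ at most $-\eta$, where $0\le\eta\le1$.

The slack corresponds to $\epsilon_{max}$ in \cite{neely09}. We allow $\eta=0$, in
which case Assumption 2 is just Assumption 1. Note that
\begin{equation}\label{eq:slack}
f(\bv x')\le f^*+1,\qquad
\bv\lambda\cdot\bv y'\le-\eta\norm{\bv\lambda}\quad\text{for all }\bv\lambda\ge\bv0 .
\end{equation}
Let $\overline{\bv x}(T)$ and $\overline{\bv y}(T)$ be the sample path averages over
slots $0,\ldots,T-1$. We measure convergence by
\[
\gap(T)=\E f(\overline{\bv x}(T))-f^*,\qquad
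\viol(T)=\E\norm{\overline{\bv y}(T)^+},
\]
where $(\cdot)^+$ is the entrywise positive part. In \cite{neely09} the
expectations are taken inside the functions. By Jensen's inequality our upper
bounds apply to those criteria as well. Our lower bounds refer to the definitions
above.

\subsection{Auxiliary Variables}

We linearize $f$ with an auxiliary vector $\bv\gamma(t)$ and a bounded price
$\bv z(t)$, as in \cite{ad}. Set $\bv z(0)=\bv0$ and
\begin{equation}\label{eq:aux}
\bv\gamma(t)\in\arg\min_{\bv\gamma\in\mathcal X}\,[f(\bv\gamma)-\bv z(t)\cdot\bv\gamma],\qquad
\bv z(t+1)=\Pi\Big(\bv z(t)+\frac{\bv x(t)-\bv\gamma(t)}{\sqrt{t+1}}\Big),
\end{equation}
where $\Pi$ is projection onto the unit ball. The linearized cost is
$\phi(t)=f(\bv\gamma(t))+\bv z(t)\cdot(\bv x(t)-\bv\gamma(t))$.

\begin{lem}\label{lem:aux}
On every sample path, $\sum_{t<T}\phi(t)\ge Tf(\overline{\bv x}(T))-3\sqrt T$ for all
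$T\ge1$.
\end{lem}
\begin{proof}
We use the gradient argument of \cite{zink}. Projection does not increase
distances, so for $\norm{\bv u}\le1$,
\[
(\bv u-\bv z(t))\cdot(\bv x(t)-\bv\gamma(t))\le
\frac{\sqrt{t+1}}2\big(\norm{\bv z(t)-\bv u}^2-\norm{\bv z(t+1)-\bv u}^2\big)+\frac1{2\sqrt{t+1}} .
\]
The squared distances are at most $4$, so the right sides sum to at most
$3\sqrt T$. Maximizing over $\bv u$ and using convexity gives
\[
\sum_{t<T}\phi(t)\ge Tf(\overline{\bv\gamma}(T))
+T\norm{\overline{\bv x}(T)-\overline{\bv\gamma}(T)}-3\sqrt T .
\]
The Lipschitz property finishes the proof.
\end{proof}

\subsection{Virtual Queues}

Define $\bv U(0)=\bv0$ and $\bv U(t+1)=(\bv U(t)+\bv y(t))^+$. Then
$\norm{\bv U(t)}\le t$ and
\begin{equation}\label{eq:square}
\norm{\bv U(t+1)}^2\le\norm{\bv U(t)}^2+2\bv U(t)\cdot\bv y(t)+1 .
\end{equation}
Since $Q_l(t+1)=\max[Q_l(t)+y_l(t),A_l(t)]$, induction gives
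$U_l(t)\le Q_l(t)\le U_l(t)+A_l^{max}$ for $l\le L$. We therefore measure
congestion by
\[
\overline U(T)=\frac1T\sum_{t<T}\E\norm{\bv U(t)} .
\]
A bound on $\overline U(T)$ that is uniform in $T$ implies strong stability of all
queues.

\begin{lem}\label{lem:sens}
Under Assumptions 1 and 2, every policy has $|\gap(T)|\le1$ and
$\viol(T)\le\E\norm{\bv U(T)}/T$. If $\eta>0$, then also
$-\gap(T)\le\E\norm{\bv U(T)}/(\eta T)$.
\end{lem}
\begin{proof}
The function $f$ varies by at most $1$ on $\mathcal X$, and
$\sum_{t<T}\bv y(t)\le\bv U(T)$. This gives the first two claims. For the last, put
$v=\E\norm{\bv U(T)}/T$, so that every entry of $\E\overline{\bv y}(T)$ is at most
$v$. Mix $(\E\overline{\bv x}(T),\E\overline{\bv y}(T))\in\mathcal R$ with
$(\bv x',\bv y')$, giving the latter weight $v/(v+\eta)$. The mixture is feasible, so
$f^*\le f(\E\overline{\bv x}(T))+v/\eta\le\E f(\overline{\bv x}(T))+v/\eta$.
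\end{proof}

\subsection{A Lyapunov Function with a Running Maximum}

Let $D\ge1$ be a constant that measures the difficulty of the stage-1 decision.
Section \ref{sec:learn} shows that we can take $D=4K$. Fix an accuracy parameter
$\nu\in[0,1]$ and set
\[
a=600D,\qquad \nu_t=\max\{\nu,\sqrt{D/t}\},\qquad g_t=t\nu_t\qquad(t\ge1).
\]
For $t\ge0$ define
\[
H(t)=\frac{\norm{\bv U(t)}^2}{a(t+1)},\qquad
G(t)=\max_{0\le\tau\le t}g_{\tau+1}e^{H(\tau)/2},\qquad
\beta(t)=(t+2)\nu_{t+2}^2 .
\]
The queue weights are
\begin{equation}\label{eq:weight}
\bv\lambda(t)=\frac{\bv U(t)}{V(t)},\qquad\text{where}\quad
\frac1{V(t)}=\frac1a\Big(\nu+\frac{2\beta(t)e^{H(t)}}{G(t)}\Big).
\end{equation}
The first term of $1/V(t)$ is the usual constant weight. The second rises quickly
when the backlog passes $\sqrt{at}$, and it is discounted by the running maximum
$G(t)$.

\begin{lem}\label{lem:drift} (The Drift Bound)
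For any decisions, on every sample path and for all $T\ge1$,
\[
\sum_{t<T}\bv\lambda(t)\cdot\bv y(t)\ \ge\
G(T)+16D\sum_{t<T}\frac{\norm{\bv\lambda(t)}^2}{G(t)}-47g_T .
\]
\end{lem}
\begin{proof} See Appendix A. \end{proof}

\subsection{The Performance Theorem}

Given weights $\bv\lambda(t)$ and a point $(\bv x^\circ,\bv y^\circ)\in\mathcal R$,
define the excess on slot $t$ by
\[
\Omega^\circ(t)=\phi(t)+\bv\lambda(t)\cdot\bv y(t)-f(\bv x^\circ)-\bv\lambda(t)\cdot\bv y^\circ .
\]
The performance theorem of \cite{neely09} needs nearly max-weight decisions on
every slot. We need only a cumulative condition.

\emph{Assumption 3 (Cumulative Approximate Scheduling):} With the weights
(\ref{eq:weight}), for every $T\ge1$ and every $(\bv x^\circ,\bv y^\circ)\in\mathcal R$,
\[
\E\sum_{t<T}\Omega^\circ(t)\le
\E\Big[\frac{G(T)}2+8D\sum_{t<T}\frac{(1+\norm{\bv\lambda(t)})^2}{G(t)}\Big].
\]

\begin{thm}\label{thm:perf} (Performance Theorem)
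Suppose Assumptions 1--3 hold, and let $m_T=\min\{1,\eta^{-1}\sqrt{D/T}\}$. For all
$T\ge1$,
\begin{align}
\gap(T)&\le82\max\{\nu,\sqrt{D/T}\},\label{eq:p1}\\
\E\norm{\bv U(T)}^2&\le4800\,DT\log\big(164+70\,m_T/\nu_T\big).\label{eq:p2}
\end{align}
If $\eta>0$ and $\nu>0$, then also, for all $T\ge1$,
\begin{equation}\label{eq:p3}
\overline U(T)\le CD/(\eta\nu).
\end{equation}
\end{thm}
\begin{proof} See Appendix A. \end{proof}

The cost bound does not involve the slack. Because
$m_T/\nu_T\le1/\max\{\eta,\nu_T\}$, the slack enters (\ref{eq:p2}), and hence the
violation, only through a logarithm. With $\nu=0$ the theorem gives
\[
\gap(T)=O\big(\sqrt{D/T}\big),\qquad \viol(T)=O\big(\sqrt{(D/T)\log(2+T/D)}\big)
\]
on every feasible system, and all queues are mean rate stable. The
variable-parameter results of \cite{neely09} (Theorems 2 and 4 there) require
positive slack, and their limit is the optimum under forced exploration.

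\section{Learning the Stage-1 Decision}\label{sec:learn}

As noted in \cite[Remark 3]{neely09}, one option may reveal the outcomes of
others. We allow for this as follows. The options are partitioned into $w$ known
chains, each totally ordered by $\preceq$. On slot $t$ there is a vector
$(\bv\omega_1(t),\ldots,\bv\omega_K(t))$ with marginals $F_1,\ldots,F_K$, independent
of $(\mathcal F_t,k(t))$. Option $k$ has outcome $\bv\omega_k(t)$ and reveals
$\bv\omega_i(t)$ for every $i\preceq k$. The model of Section \ref{sec:problem} is the
case $w=K$. Nested probing sets give $w=1$, as does a choice among packets that
would all see the same channel. Put
\begin{equation}\label{eq:D}
s=\frac1{2+\log(K/w)},\qquad D=\frac{K^sw^{1-s}}{s^2}.
\end{equation}
Then $D=4K$ when $w=K$, and $4\le D\le e\,w(2+\log(K/w))^2$ in general.

\subsection{The Selector}

A \emph{selector} stores a score vector $\bv S\in\mathbb R^K$, initially zero. When
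it is called on slot $t$, it receives $\mathcal F_t$-measurable weights
$\bv\lambda(t)\ge\bv0$ and a temperature $\Gamma(t)>0$. It draws $k(t)$ from the
probability vector
\[
\bv p(t)=\arg\min_{\bv p}\Big[\bv p\cdot\bv S-\Gamma(t)K^{-s}\sum_kp_k^{1-s}\Big].
\]
For each revealed option $i\preceq k(t)$ it computes
\begin{equation}\label{eq:loss}
\ell_i(t)=1+\norm{\bv\lambda(t)}+\min_{I\in\mathcal I}
\big[\bv z(t)\cdot\hat{\bv x}(i,\bv\omega_i(t),I)+\bv\lambda(t)\cdot\hat{\bv y}(i,\bv\omega_i(t),I)\big]
\end{equation}
and adds $\ell_i(t)/P_i(t)$ to $S_i$, where $P_i(t)=\sum_{k\succeq i}p_k(t)$. The
stage-2 action $I(t)$ is a minimizer in (\ref{eq:loss}) for $i=k(t)$. When $w=K$,
this takes one max-weight computation per slot.

\begin{lem}\label{lem:sel} (Selector Lemma)
Let $\sigma$ be a bounded stopping time for $(\mathcal F_t)$. Suppose $\mathcal F_t$
determines whether a given selector is called on slot $t$, and let $\mathcal T$ be
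the set of its calls before $\sigma$. Suppose its temperatures do not decrease from
call to call, and that $\bv\lambda(t)$, $\Gamma(t)$ and $1/\Gamma(t)$ are bounded for
each $t$. Then for every $(\bv x^\circ,\bv y^\circ)\in\mathcal R$,
\[
\E\sum_{t\in\mathcal T}\Omega^\circ(t)\le
\E\Big[\max_{t\in\mathcal T}\Gamma(t)+4D\sum_{t\in\mathcal T}\frac{(1+\norm{\bv\lambda(t)})^2}{\Gamma(t)}\Big],
\]
where an empty maximum is $0$.
\end{lem}
\begin{proof} See Appendix B. \end{proof}

\subsection{Two Learning Algorithms}

On each slot, both algorithms call a selector to obtain $k(t)$ and $I(t)$. They
then update $\bv U(t)$ and apply (\ref{eq:aux}). The constant $D$ is given by
(\ref{eq:D}).
\begin{itemize}
\item (Algorithm 1, with parameter $\nu\in[0,1]$) Use a single selector, with the
weights (\ref{eq:weight}) and temperature $\Gamma(t)=G(t)/2$.
\item (Algorithm 2, with parameter $V\ge D$) Use the weights
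$\bv\lambda(t)=\bv U(t)/V$ and selectors numbered $0,1,2,\ldots$. Let $j(t)$ be the
least integer $j\ge0$ with $\norm{\bv\lambda(t)}\le2^j$, and call selector $j(t)$. On
the $n$th call of selector $j$, use temperature $2^{j+2}\sqrt{Dn}$.
\end{itemize}

\subsection{Analysis of the Algorithms}

\begin{thm}\label{thm:one} (Performance of Algorithm 1)
Algorithm 1 satisfies Assumption 3. Under Assumptions 1 and 2 it therefore has all
the guarantees of Theorem \ref{thm:perf}.
\end{thm}
\begin{proof}
The sequence $G(t)$ is non-decreasing and at least $1$, and $\norm{\bv U(t)}\le t$.
Apply Lemma \ref{lem:sel} with $\sigma=T$.
\end{proof}

\emph{Remark 1:} As in \cite{neely09}, the second stage may be solved
approximately. Suppose $\eta>0$, and the minimum in (\ref{eq:loss}) is replaced by
the value of a fixed rule whose error is at most $\delta(1+\norm{\bv\lambda(t)})$,
where $\delta\le\eta/2$. The right sides of Lemma \ref{lem:sel} and of
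(\ref{eq:master}) below then gain $\delta\,\E\sum_t(1+\norm{\bv\lambda(t)})$. Using
the point $(1-\delta/\eta)(\bv x^*,\bv y^*)+(\delta/\eta)(\bv x',\bv y')$ in
(\ref{eq:master}) gives (\ref{eq:p1}) with an extra term $\delta+\delta/\eta$. Using
$(\bv x',\bv y')$ gives (\ref{eq:p3}) with a larger constant.

\begin{thm}\label{thm:two} (Performance of Algorithm 2)
Suppose Assumption 2 holds with $\eta>0$, and let $V\ge D$. For all $T\ge1$,
Algorithm 2 satisfies
\[
\gap(T)\le\frac1{2V}+\frac C\eta\sqrt{\frac DT},\qquad
\viol(T)\le C\Big(\frac V{\eta T}+\sqrt{\frac DT}\Big),\qquad
\overline U(T)\le\frac{CV}\eta .
\]
\end{thm}
\begin{proof} See Appendix C. \end{proof}

At accuracy $\epsilon$, the backlog bound of Algorithm 2 is smaller than that of
Algorithm 1 by a factor of order $\min\{D,1/\epsilon\}$. Its convergence bound is
weaker when $\eta$ is small. We now show that this choice cannot be avoided.

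\section{Optimality of the Tradeoff}

In this section $w=K\ge2$ and $0\le\eta\le1/2$. Let $\mathcal C(K,\eta)$ be the class
of all normalized systems with $K$ options that satisfy Assumption 2. A policy may
depend on the known functions and on $K$, $\eta$, $\epsilon$, $B$ and the horizon,
but not on the distributions $F_k$. For a given policy, let $\gap_{max}(T)$ be the
supremum of $\gap(T)$ over the class.

\begin{thm}\label{thm:conv} (Converse Bounds)
Every policy has the following properties.
\begin{enumerate}
\item[(a)] If $T\ge K$, then $\gap_{max}(T)\ge c\sqrt{K/T}$.
\item[(b)] Let $T\ge128K$ and $0<v\le T/32$. Suppose each system in the class has a
slot $t\in[T/2,T]$ with $t\,\viol(t)\le v$. Then
\[
\gap_{max}(T)\ge c\min\Big\{1,\frac{v+\sqrt{KT}}{\eta T}\Big\}\exp\Big(-\frac{Cv^2}{KT}\Big).
\]
\item[(c)] Let $B\ge1$ and $T\ge864B^2$. If $\overline U(T)\le B$ throughout the
class, then $\gap_{max}(T)\ge c\min\{1,1/(\eta B)\}$.
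\item[(d)] If $\eta>0$ and $K\ge48$, then $\overline U(T)\ge cK/\eta$ for some $T$
and some system in the class.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix D. \end{proof}

Part (a) is the classical bandit bound, and part (d) adapts the lower bound of
\cite{flw} to our model. Part (b) is responsible for the second threshold. All
four parts use one queue, a linear cost and a trivial second stage.

For $B\in(0,\infty]$, let $T^*(\epsilon,B)$ be the least $T$ for which some policy
satisfies, on every system in $\mathcal C(K,\eta)$,
\[
\overline U(t)\le B\ \text{ for all }t\ge1,\qquad
\gap(t)\le\epsilon\ \text{ and }\ \viol(t)\le\epsilon\ \text{ for all }t\ge T .
\]
If there is no such $T$, put $T^*(\epsilon,B)=\infty$.

\begin{thm}\label{thm:main} (Optimal Convergence Time Under a Backlog Budget)
There are absolute constants $c,C,\epsilon_0>0$ such that (\ref{eq:phase}) holds for
all $K\ge2$, $0\le\eta\le1/2$ and $0<\epsilon\le\epsilon_0$. The constants implied by
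$\Theta$ are absolute. The second case is attained by Algorithm 2 with
$V=4K+1/\epsilon$, and the third by Algorithm 1 with $\nu=\epsilon/82$.
\end{thm}
\begin{proof} See Appendix E. \end{proof}

The same algorithms give the tradeoff at a fixed horizon, when their parameters
are tuned to $T$, $B$ and $\eta$. Let $\gap^*(T,B)$ be the infimum of
$\gap_{max}(T)$ over the policies with $\overline U(T)\le B$ throughout the class.
Define
\[
\Psi_r(T,B)=\sqrt{\frac KT}+\min\Big\{1,\frac1\eta\Big(\frac1B+\sqrt{\frac KT}\Big)\Big\}
\exp\Big(-\frac{rB^2}{KT}\Big).
\]

\begin{thm}\label{thm:horizon} (Optimal Cost at a Fixed Horizon)
There are absolute constants $c,C>0$ such that, for $K\ge2$, $0\le\eta\le1/2$,
$T\ge128K$ and $C\min\{K/\eta,\sqrt{KT}\}\le B<\infty$,
\[
c\,\Psi_C(T,B)\le\gap^*(T,B)\le C\,\Psi_c(T,B).
\]
\end{thm}
\begin{proof} See Appendix E. \end{proof}

This explains the second threshold. By time $T$, errors in choosing the option can
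create about $\sqrt{KT}$ units of extra work. If the queues may not hold that work,
it must be removed at a cost of up to $1/\eta$ per unit. The time average of this
cost falls below $\epsilon$ only when $T$ is of order $K/(\eta\epsilon)^2$, and by
then the work is of order $K/(\eta\epsilon)$.

\section{Conclusion}

For two-stage control with bounded increments and unknown stationary
distributions, we have found the worst-case order of the backlog needed for
accuracy $\epsilon$. We have also found the worst-case order of the convergence
time for every backlog budget outside two constant-factor windows. Max-weight
algorithms that do not know the slack attain both. The behavior inside the
windows and the exact constant in the exponent of Theorem \ref{thm:horizon} remain
open. Our guarantees are in expectation, and we have not treated distributions
that change over time.

\section*{Appendix A --- Proof of Lemma \ref{lem:drift} and Theorem \ref{thm:perf}}

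The sequence $\nu_t$ is non-increasing and $g_t$ is non-decreasing. For $t\le T$ we
have $\nu_t\le\nu_T\sqrt{T/t}$, and so
\begin{equation}\label{eq:nusum}
\sum_{t<T}\nu_{t+1}\le2g_T .
\end{equation}
The definitions also give
\begin{equation}\label{eq:beta}
(t+1)\nu^2\le\beta(t)\le2(t+1)\nu_{t+1}^2,\qquad G(t)\ge g_{t+1}e^{H(t)/2}\ge g_{t+1}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $X(t)=g_{t+1}^2e^{H(t)}$, so that $G(t)^2=\max_{\tau\le t}X(\tau)$. Fix $t$, put
$n=t+2$, and omit the argument $t$ from $\bv U,\bv y,\bv\lambda,H,G,\beta$.

\emph{Step 1: the change in $X$.} By (\ref{eq:square}), $H(t+1)\le H+\zeta$, where
\[
n\zeta=-H+(2\bv U\cdot\bv y+1)/a .
\]
Since $\norm{\bv U}\le t$, we have $H\le n/a$ and $|\zeta|\le3/a\le1$. Hence
$e^\zeta\le1+\zeta+\zeta^2$, and
\[
n\zeta^2\le\frac3n\Big(H^2+\frac{4\norm{\bv U}^2}{a^2}+\frac1{a^2}\Big)\le\frac{15H}a+\frac3{a^2}.
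\]
Next, $g_{n-1}\ge(1-1/n)g_n$, so $X(t)\ge(1-2/n)g_n^2e^H$. Using $g_n^2/n=\beta$ and
$a\ge600$,
\[
X(t+1)-X(t)\le\beta e^H(2+n\zeta+n\zeta^2)
\le\beta e^H\Big(\frac{2\bv U\cdot\bv y}a+2.01-0.9H\Big).
\]
The maximum of $e^H(2.01-H/2)$ is $e^{3.02}/2<11$. Therefore
\begin{equation}\label{eq:dX}
X(t+1)-X(t)\le\beta\Big(\frac{2e^H}a\bv U\cdot\bv y-\frac25He^H+11\Big).
\end{equation}

\emph{Step 2: the size of the weights.} We have $\norm{\bv U}/a=\sqrt{(t+1)H/a}$. By
(\ref{eq:beta}), $\nu\sqrt{t+1}\le\sqrt\beta$ and
$\sqrt{(t+1)\beta}\,e^{H/2}\le\sqrt2\,G$. Substituting in (\ref{eq:weight}) gives
$\norm{\bv\lambda}\le(1+2\sqrt2)\sqrt{\beta He^H/a}$. As $(1+2\sqrt2)^2<15$ and
$a=600D$,
\begin{equation}\label{eq:lam}
16D\norm{\bv\lambda}^2\le\tfrac25\beta He^H .
\end{equation}

\emph{Step 3: the running maximum.} The Lyapunov function is $Z(t)=X(t)/G(t)+G(t)$.
We claim that
\[
Z(t+1)\le X(t+1)/G(t)+G(t).
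\]
This is an equality if $X(t+1)\le G(t)^2$. Otherwise $Z(t+1)=2\sqrt{X(t+1)}$, and it
is the inequality of arithmetic and geometric means. Thus
$Z(t+1)-Z(t)\le(X(t+1)-X(t))/G$. By (\ref{eq:beta}), $\beta/G\le2\nu_{t+1}$. So
(\ref{eq:weight}), (\ref{eq:dX}) and (\ref{eq:lam}) give
\[
Z(t+1)-Z(t)\le\bv\lambda\cdot\bv y-\frac\nu a\bv U\cdot\bv y-\frac{16D\norm{\bv\lambda}^2}G+22\nu_{t+1}.
\]
Sum over $t<T$. We have $Z(T)\ge G(T)$ and $Z(0)=2g_1\le2g_T$. By
(\ref{eq:square}), $-(\nu/a)\sum_{t<T}\bv U(t)\cdot\bv y(t)\le\nu T/(2a)\le g_T$. By
(\ref{eq:nusum}), the last terms sum to at most $44g_T$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perf}]
In Assumption 3, use $(1+\norm{\bv\lambda})^2\le2+2\norm{\bv\lambda}^2$. Since
$D/G(t)\le D/g_{t+1}\le\nu_{t+1}$, inequality (\ref{eq:nusum}) yields
\[
\E\sum_{t<T}\Omega^\circ(t)\le\frac{\E G(T)}2+16D\,\E\sum_{t<T}\frac{\norm{\bv\lambda(t)}^2}{G(t)}+32g_T .
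\]
Bound the left side from below by Lemmas \ref{lem:aux} and \ref{lem:drift}. The
sums of $\norm{\bv\lambda(t)}^2/G(t)$ cancel. Since $\sqrt T\le g_T$, we obtain
\begin{equation}\label{eq:master}
T\big[\E f(\overline{\bv x}(T))-f(\bv x^\circ)\big]+\frac{\E G(T)}2\le
82g_T+\E\sum_{t<T}\bv\lambda(t)\cdot\bv y^\circ .
\end{equation}

First take the point $(\bv x^*,\bv y^*)$. The last sum is non-positive, which proves
(\ref{eq:p1}). Let $r=\sqrt{\E H(T)}$. Because $G(T)\ge g_Te^{H(T)/2}$, Jensen's
inequality and (\ref{eq:master}) give
\[
e^{r^2/2}\le164-2\,\gap(T)/\nu_T .
\]
Also $\E\norm{\bv U(T)}^2=a(T+1)r^2\le1200DTr^2$, so
$\E\norm{\bv U(T)}\le35r\sqrt{DT}$. By Lemma \ref{lem:sens},
\[
-\gap(T)\le35\max\{1,r\}\,m_T\le35e^{r^2/4}m_T .
\]
Substituting and dividing by $e^{r^2/4}\ge1$ gives $e^{r^2/4}\le164+70m_T/\nu_T$.
This proves (\ref{eq:p2}).

Finally take the point $(\bv x',\bv y')$. For $T\ge D$ we have $g_T\le T$, so
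(\ref{eq:slack}) and (\ref{eq:master}) give
$\eta\sum_{t<T}\E\norm{\bv\lambda(t)}\le83T$. As
$\norm{\bv\lambda(t)}\ge\nu\norm{\bv U(t)}/a$, we get $\overline U(T)\le83a/(\eta\nu)$.
For $T<D$ we have $\overline U(T)\le D$. This proves (\ref{eq:p3}).
\end{proof}

\section*{Appendix B --- Proof of Lemma \ref{lem:sel}}

\begin{proof}
Let $\psi(\bv p)=1-K^{-s}\sum_kp_k^{1-s}$, which lies in $[0,1]$ on the probability
simplex. Let $\Phi_\Gamma(\bv S)=\min_{\bv p}[\bv p\cdot\bv S+\Gamma\psi(\bv p)]$. This is
non-decreasing in $\Gamma$, and $\Phi_\Gamma(\bv0)=0$.

Consider one call, with scores $\bv S$, temperature $\Gamma$ and probability vector
$\bv p$. All $p_k$ are positive, because $u^{1-s}$ has infinite slope at $0$. Put
$\hat\ell_i=\ell_i(t)1\{i\preceq k(t)\}/P_i(t)$. By our normalization,
$0\le\ell_i(t)\le2(1+\norm{\bv\lambda(t)})$. For any probability vector $\bv q$,
optimality of $\bv p$ gives
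\[
\bv q\cdot\bv S+\Gamma\psi(\bv q)\ge\Phi_\Gamma(\bv S)+\Gamma\sum_kd_k,
\]
where $d_k\ge0$ is the amount by which the convex function $-K^{-s}u^{1-s}$
exceeds, at $u=q_k$, its tangent at $p_k$. Since $s\le1/2$, this function has second
derivative at least $\frac s2K^{-s}p_k^{-1-s}$ on $(0,p_k]$. So if $q_k<p_k$, then
$d_k\ge\frac s4K^{-s}p_k^{-1-s}(p_k-q_k)^2$, and maximizing a quadratic gives
\[
(p_k-q_k)\hat\ell_k-\Gamma d_k\le\frac{K^s}{s\Gamma}p_k^{1+s}\hat\ell_k^2 .
\]
If $q_k\ge p_k$, the same holds because the left side is non-positive. Hence
\[
\Phi_\Gamma(\bv S+\hat{\bv\ell})\ge\Phi_\Gamma(\bv S)+\bv p\cdot\hat{\bv\ell}
-\frac{K^s}{s\Gamma}\sum_kp_k^{1+s}\hat\ell_k^2 .
\]
Sum over the calls, using that the temperatures do not decrease. For any
probability vector $\bv p^\circ$ we have
$\Phi_\Gamma(\bv S)\le\bv p^\circ\cdot\bv S+\Gamma$, and so
\begin{equation}\label{eq:ftrl}
\sum_{t\in\mathcal T}(\bv p(t)-\bv p^\circ)\cdot\hat{\bv\ell}(t)\le\max_{t\in\mathcal T}\Gamma(t)
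+\sum_{t\in\mathcal T}\frac{K^s}{s\Gamma(t)}\sum_kp_k(t)^{1+s}\hat\ell_k(t)^2 .
\end{equation}

We now take expectations. The event $\{t\in\mathcal T\}$ belongs to $\mathcal F_t$.
On it, $\E[\hat\ell_k(t)^2\mid\mathcal F_t]\le4(1+\norm{\bv\lambda(t)})^2/P_k(t)$.
Because $p_k\le P_k$,
\[
\frac{p_k^{1+s}}{P_k}\le p_kP_k^{s-1}\le\int_{P_k-p_k}^{P_k}u^{s-1}\,du .
\]
Within a chain of total probability $\pi$ these intervals tile $[0,\pi]$, so the
chain contributes at most $\pi^s/s$. By concavity, the $w$ chains contribute at most
$w^{1-s}/s$. By (\ref{eq:D}), the expected right side of (\ref{eq:ftrl}) is at most
the right side of the lemma.

For the left side, define the expected max-weight functional
\[
e_k(\bv z,\bv\lambda)=\int\min_{I\in\mathcal I}
\big[\bv z\cdot\hat{\bv x}(k,\bv\omega,I)+\bv\lambda\cdot\hat{\bv y}(k,\bv\omega,I)\big]\,dF_k(\bv\omega).
\]
There is a deterministic $\bv p^\circ$ with
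$\sum_kp_k^\circ e_k(\bv z,\bv\lambda)\le\bv z\cdot\bv x^\circ+\bv\lambda\cdot\bv y^\circ$
for all $\norm{\bv z}\le1$ and $\bv\lambda\ge\bv0$. Indeed, if
$(\bv x^\circ,\bv y^\circ)$ comes from a random triple, take the law of its option.
For a limit of such points, take a limit point of these laws.

Given $\mathcal F_t$, the mean of $\hat\ell_k(t)$ is
$1+\norm{\bv\lambda(t)}+e_k(\bv z(t),\bv\lambda(t))$, and the mean of
$\bv z(t)\cdot\bv x(t)+\bv\lambda(t)\cdot\bv y(t)$ is
$\sum_kp_k(t)e_k(\bv z(t),\bv\lambda(t))$. Thus
\[
\E\big[(\bv p(t)-\bv p^\circ)\cdot\hat{\bv\ell}(t)\mid\mathcal F_t\big]\ge
\E\big[\bv z(t)\cdot(\bv x(t)-\bv x^\circ)+\bv\lambda(t)\cdot(\bv y(t)-\bv y^\circ)\mid\mathcal F_t\big].
\]
By the choice of $\bv\gamma(t)$ in (\ref{eq:aux}),
$\phi(t)-f(\bv x^\circ)\le\bv z(t)\cdot(\bv x(t)-\bv x^\circ)$. So the last expression
is at least $\E[\Omega^\circ(t)\mid\mathcal F_t]$, which proves the lemma.
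\end{proof}

\section*{Appendix C --- Proof of Theorem \ref{thm:two}}

\begin{proof}
Fix $T$ and a stopping time $\sigma\le T$. Let $n_j$ be the number of calls to
selector $j$ before $\sigma$. On these calls $1+\norm{\bv\lambda(t)}\le2^{j+1}$, so
Lemma \ref{lem:sel} gives, for every point of $\mathcal R$,
\begin{equation}\label{eq:shell}
\E\sum_{t<\sigma,\ j(t)=j}\Omega^\circ(t)\le
2^{j+2}\,\E\Big[\sqrt{Dn_j}+\sum_{n=1}^{n_j}\sqrt{D/n}\Big]\le12\cdot2^j\,\E\sqrt{Dn_j}.
\end{equation}
Let $J$ be the least integer with $2^J\ge4/\eta$, so that $2^J<8/\eta$.

For $j\le J$, use the point $(\bv x^*,\bv y^*)$. The right sides of (\ref{eq:shell})
for these $j$ sum to at most $192\sqrt{DT}/\eta$.

For $j>J$, use $(\bv x',\bv y')$. On these calls
$\norm{\bv\lambda(t)}>2^{j-1}\ge4/\eta$, so (\ref{eq:slack}) gives
\[
f(\bv x')+\bv\lambda(t)\cdot\bv y'\le f^*-\frac\eta4\norm{\bv\lambda(t)}-\frac\eta42^j .
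\]
The last term offsets the right side of (\ref{eq:shell}), because
$12\sqrt{Dn_j}-\eta n_j/4\le(144D/\eta)1\{n_j>0\}$. Moreover,
$\sum_{j>J}2^j1\{n_j>0\}\le4\max_{t\le T}\norm{\bv U(t)}/V$.

Put $u_T=\E\max_{t\le T}\norm{\bv U(t)}$. By (\ref{eq:square}),
$\sum_{t<\sigma}\bv\lambda(t)\cdot\bv y(t)\ge(\norm{\bv U(\sigma)}^2-T)/(2V)$. Summing
over $j$ therefore gives
\begin{equation}\label{eq:master2}
\E\sum_{t<\sigma}(\phi(t)-f^*)+\frac{\E\norm{\bv U(\sigma)}^2}{2V}
+\frac\eta4\E\sum_{t<\sigma,\ j(t)>J}\norm{\bv\lambda(t)}
\le\frac T{2V}+\frac{192\sqrt{DT}}\eta+\frac{576Du_T}{\eta V}.
\end{equation}
By Lemma \ref{lem:aux}, the first term is at least $-4T$.

Assume for now that $T\ge D/\eta^2$. Then $\sqrt{DT}/\eta\le T$ and
$D/\eta\le\sqrt{VT}$. So for every stopping time $\sigma\le T$,
\[
\E\norm{\bv U(\sigma)}^2\le R:=393VT+1152\,u_T\sqrt{VT}.
\]
Stop at $T$, or earlier when $\norm{\bv U(t)}$ first reaches a level $u$. This shows
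$\Prob(\max_{t\le T}\norm{\bv U(t)}\ge u)\le\min\{1,R/u^2\}$. Integrating over $u$ gives
$u_T\le2\sqrt R$, and solving this inequality gives
\begin{equation}\label{eq:peak}
u_T\le C\sqrt{VT}.
\end{equation}
Since $V\ge D$, the right side of (\ref{eq:master2}) is now at most
$T/(2V)+C\sqrt{DT}/\eta$, which is at most $CT$.

Take $\sigma=T$. Lemma \ref{lem:aux} gives the bound on $\gap(T)$. The third term of
(\ref{eq:master2}) is at most $CT$, and $\norm{\bv\lambda(t)}\le8/\eta$ whenever
$j(t)\le J$. Hence $\overline U(T)\le CV/\eta$. Next let $u=\E\norm{\bv U(T)}$. By
Lemmas \ref{lem:aux} and \ref{lem:sens}, the first term of (\ref{eq:master2}) is at
least $-u/\eta-3\sqrt T$. Therefore
\[
u^2\le2Vu/\eta+T+C(V/\eta)\sqrt{DT}.
\]
This implies $u\le C(V/\eta+\sqrt{DT})$, which bounds $\viol(T)$.

It remains to treat $T<D/\eta^2$. The cost bound then follows from $\gap(T)\le1$.
Applying (\ref{eq:peak}) at time $\lceil D/\eta^2\rceil$ gives
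$\E\norm{\bv U(t)}\le CV/\eta$ for all $t\le T$, and the other two bounds follow.
\end{proof}

\section*{Appendix D --- Proof of Theorem \ref{thm:conv}}

All systems here have one queue, no other constraint, a single stage-2 action,
$\mathcal X=[0,1]$ and $f(x)=x$. A \emph{free option of drift $\alpha$} has penalty
$0$ and an outcome $\omega\in\{-1,1\}$ of mean $\alpha$. It gives $(A,\mu)=(1,0)$ if
$\omega=1$ and $(A,\mu)=(0,1)$ otherwise, so that $y=\omega$. The \emph{paid option}
has penalty $1$ and $(A,\mu)=(0,\eta)$. A system that contains the paid option has
slack $\eta$. Let $n_k(t)$ be the number of uses of option $k$ before slot $t$.

Suppose two systems, with laws $\Prob_0$ and $\Prob_k$, differ only in that free
option $k$ has drift $\alpha$ in the first and $\alpha'$ in the second. The relative
entropy of the first $t$ slots equals $\E_0n_k(t)$ times the relative entropy of one
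outcome \cite[Lemma 15.1]{ls}. Bounding the latter by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}_t(\Prob_0\,\|\,\Prob_k)\le\frac{(\alpha-\alpha')^2}{1-\alpha'^2}\,\E_0n_k(t).
\end{equation}
Also, for $T\ge2$ at least $T/3$ slots lie in $[T/2,T-1]$. So in any system,
\begin{equation}\label{eq:pick}
\overline U(T)\le B\quad\Longrightarrow\quad
t\,\viol(t)\le\E\norm{\bv U(t)}\le3B\ \text{ for some }t\in[T/2,T-1].
\end{equation}

\begin{proof}[Proof of (a)]
For $T\ge K\ge2$, every algorithm for the $K$-armed bandit with i.i.d.\ Bernoulli
losses has, on some instance, an expected total loss that exceeds $T$ times the
least mean by $c\sqrt{KT}$ \cite[Theorem 5.1 and its proof]{acfs}. Use these losses
as penalties, with $A=0$ and $\mu=1$ on every slot.
\end{proof}

\begin{proof}[Proof of (b)]
Let option $K$ be paid and the others free. Put
\[
\Delta=16v/T+4\sqrt{2K/T}.
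\]
The hypotheses give $\Delta\le1$. In system $0$ all free options have drift
$\Delta$. In system $k$, for $1\le k<K$, option $k$ has drift $0$ instead, and so
$f^*=0$.

Let $t\in[T/2,T]$ be the slot that the hypothesis provides for system $0$. Then
$\Delta t/2\ge4v+2\sqrt t$. Under $\Prob_0$,
\[
\sum_{\tau<t}y(\tau)=\Delta t-(\Delta+\eta)n_K(t)+\xi,
\]
where $\xi$ is a sum of martingale differences with $\E_0\xi^2\le t$. By Markov's
inequality, the left side exceeds $4v$ with probability at most $1/4$. By
Chebyshev's inequality, $\xi<-2\sqrt t$ with probability at most $1/4$. Hence the
event
\[
\mathcal E=\Big\{n_K(t)\ge\frac{\Delta t}{2(\Delta+\eta)}\Big\}
\]
has $\Prob_0(\mathcal E)\ge1/2$.

Choose $k<K$ with $\E_0n_k(t)\le t/(K-1)\le2T/K$. By (\ref{eq:kl}),
\[
\mathrm{KL}_t(\Prob_0\,\|\,\Prob_k)\le2\Delta^2T/K\le1024v^2/(KT)+128 .
\]
By the data processing inequality, the left side is at least
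$\Prob_0(\mathcal E)\log(1/\Prob_k(\mathcal E))-\log2$. Thus
$\Prob_k(\mathcal E)\ge c\exp(-Cv^2/(KT))$. In system $k$,
\[
\gap(T)=\frac{\E_kn_K(T)}T\ge\frac{\Delta\,\Prob_k(\mathcal E)}{4(\Delta+\eta)}
\ge\frac18\min\Big\{1,\frac\Delta\eta\Big\}\Prob_k(\mathcal E).
\]
Since $\Delta\ge(v+\sqrt{KT})/T$, the claim follows.
\end{proof}

\begin{proof}[Proof of (c)]
Let option $K$ be paid and the others free with drift $0$, so that $f^*=0$. Define
$\varphi(u)=\int_0^u\min\{z,9B\}\,dz$ for $u\ge0$. This function is convex and
non-decreasing, with slope at most $9B$.

A free option changes $\varphi(U)$ by
$\frac12\varphi(U+1)+\frac12\varphi((U-1)^+)-\varphi(U)$ on average, which is
non-negative. This quantity equals $1/2$ if $1\le U\le8B$, and it equals
$(1+2U-U^2)/4\ge1/4$ if $U<1$. The paid option lowers $\varphi(U)$ by at most
$9\eta B$.

Take $t$ from (\ref{eq:pick}). Markov's inequality gives
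$\sum_{\tau<t}\Prob(U(\tau)>8B)\le T/8$. Summing the expected changes,
\[
27B^2\ge\E\varphi(U(t))\ge\frac14\Big(\frac T2-\frac T8\Big)-\Big(\frac14+9\eta B\Big)\E n_K(t).
\]
As $27B^2\le T/32$, we conclude that $\gap(T)\ge\E n_K(t)/T\ge1/(4+144\eta B)$.
\end{proof}

\begin{proof}[Proof of (d)]
Let all $K$ options be free. Under the reference law $\Prob_0$ they all have drift
$\eta$. In system $k$, option $k$ has drift $-\eta$ instead, so that system has
slack $\eta$. By (\ref{eq:kl}) and Pinsker's inequality,
$\E_kn_k(t)\le\E_0n_k(t)+t\sqrt{3\eta^2\E_0n_k(t)}$. Let
$t_1=\lfloor K/(192\eta^2)\rfloor$, which is at least $1$. For $t\le t_1$, averaging
over $k$ gives
\[
\frac1K\sum_k\E_kn_k(t)\le\frac tK+t\sqrt{\frac{3\eta^2t}K}\le\frac t4 .
\]
Since $\E_kU(t)\ge\eta(t-2\E_kn_k(t))$, the average of $\E_kU(t)$ over $k$ is at least
$\eta t/2$. So some system has $\overline U(t_1+1)\ge\eta t_1/4\ge cK/\eta$.
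\end{proof}

\section*{Appendix E --- Proof of Theorems \ref{thm:main} and \ref{thm:horizon}}

Here $D=4K$, and (a)--(d) refer to Theorem \ref{thm:conv}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{First case.} Suppose $B<c/(\eta\epsilon)$. Apply (c) with $\max\{B,1\}$ in place
of $B$. If $c$ and $\epsilon_0$ are small, every policy that meets the budget has
$\gap_{max}(T)>\epsilon$ for all large $T$. Suppose instead that $\eta>0$, $K\ge48$
and $B<cK/\eta$. Then (d) shows that no policy meets the budget. Since
$K\le48/\epsilon$ when $K<48$, these two statements cover the first case after
reducing $c$.

\emph{Second case.} Theorem \ref{thm:two} with $V=4K+1/\epsilon$ gives
$\overline U(t)\le C(K+1/\epsilon)/\eta$ for all $t$. It also gives
$\gap(t)\le\epsilon$ and $\viol(t)\le\epsilon$ for all $t\ge CK/(\eta\epsilon)^2$.

For the lower bound, let $T=\lceil\kappa K/(\eta\epsilon)^2\rceil$ and $v=\sqrt{KT}$,
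where $\kappa$ is an absolute constant chosen below. If $\epsilon_0$ is small in
terms of $\kappa$, then $T\ge1024K$, and so $v\le T/32$. If
$B\le\sqrt\kappa K/(3\eta\epsilon)$, then $3B\le v$. By (\ref{eq:pick}) and (b), every
policy that meets the budget has
\[
\gap_{max}(T)\ge c_1\min\{1,\eta^{-1}\sqrt{K/T}\}\ge c_1\min\{1,\epsilon/\sqrt{2\kappa}\},
\]
where $c_1$ does not depend on $\kappa$. This exceeds $\epsilon$ when
$\kappa=c_1^2/4$ and $\epsilon_0<c_1$. Hence $T^*(\epsilon,B)>T$.

\emph{Third case.} Put $\rho=\max\{\eta,\epsilon\}\le1/2$, and run Algorithm 1 with
$\nu=\epsilon/82$. It meets the budget by (\ref{eq:p3}) if $\eta>0$, and the budget
is infinite if $\eta=0$. By (\ref{eq:p1}), $\gap(t)\le\epsilon$ for $t\ge D/\nu^2$. We
have $m_t/\nu_t\le82/\rho$, so (\ref{eq:p2}) and Lemma \ref{lem:sens} give
$\viol(t)\le C\sqrt{(K/t)\log(1/\rho)}$. This proves the upper bound.

For the lower bound, suppose a policy has gap and violation at most $\epsilon$ from
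time $T_0$ on, and let $T=\max\{T_0,128K\}$. By (a), $\epsilon^2T/K\ge c$. For small
$\epsilon_0$ this forces $T=T_0$. Part (b) with $t=T$ and $v=\epsilon T$ gives
\[
\epsilon\ge c\,(\epsilon/\rho)\exp(-C\epsilon^2T/K).
\]
Thus $\log(1/\rho)\le C\epsilon^2T/K+C$. Together with $\epsilon^2T/K\ge c$, this gives
$T\ge cK\epsilon^{-2}\log(1/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
\emph{Upper bound.} Suppose first that $B\ge240\sqrt{DT}$. Put $\xi=B^2/(9600DT)$ and
run Algorithm 1 with $\nu=m_Te^{-\xi}$. For $1\le t\le T$ we have
$m_t/\nu_t\le\sqrt{T/t}\,e^\xi$. So (\ref{eq:p2}) gives
\[
\E\norm{\bv U(t)}^2\le4800Dt\Big(\log234+\frac12\log\frac Tt+\xi\Big)\le4800DT(6+\xi)\le B^2 .
\]
The budget is met, and (\ref{eq:p1}) is the required cost bound.

Suppose next that $B<240\sqrt{DT}$. If the constant in the hypothesis on $B$ is large
enough, then $\eta>0$ and $B\ge CK/\eta$. We may therefore run Algorithm 2 with
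$V=c\eta B\ge D$, where $c$ is small enough for the budget to be met. Theorem
\ref{thm:two} and $\gap(T)\le1$ give the cost bound, because the exponential factor
in $\Psi_c$ is bounded below in this range.

\emph{Lower bound.} Part (a) accounts for the term $\sqrt{K/T}$. If $B>T/96$ and
$r\ge96^2$, the second term of $\Psi_r$ is at most $e^{-T/K}\le\sqrt{K/T}$, and we are
done. Otherwise (\ref{eq:pick}) and (b) with $v=3B$ give
\[
\gap^*(T,B)\ge c\min\{1,\eta^{-1}\sqrt{K/T}\}\exp(-CB^2/(KT)).
\]
If $T<864B^2$, then $1/B\le30\sqrt{K/T}$, and this bound suffices. If $T\ge864B^2$,
then (c) supplies the remaining term $\min\{1,1/(\eta B)\}$.
\end{proof}

\end{document}
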